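\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dm}{\mathrm{d}}
\newcommand{\Tapp}{T_{\mathrm{app}}}
\newcommand{\Tone}{T_{\mathrm{one}}}
\newcommand{\Tall}{T_{\mathrm{all}}}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
Shortest transitions and approximate controllability\\ of Timoshenko beams and other hyperbolic systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

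\begin{abstract}
The hyperbolic controller form of a Timoshenko beam consists of two transport equations of lengths $2\tau_1<2\tau_2$. We ask whether these lengths measure, as controllability indices would, the shortest transition between stationary solutions and the minimal time for approximate controllability. Their sum does: for systems with two transport equations in each direction, one fully actuated boundary and an invertible reflection at the other, the two times add up to the total transport time, even if the coefficients vary in space. For constant coefficients and one fully actuated boundary, we determine both times for any number of equations and arbitrary couplings. For a uniform beam with distinct wave speeds, both equal $\tau_1+\tau_2$ if the beam is clamped. If it is hinged, the expected values are exchanged: every transition takes at least $2\tau_2$, yet the beam is approximately controllable in any time above $2\tau_1$.
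\end{abstract}


\section{Introduction}

The chain lengths in the controller form of a finite-dimensional linear system are its controllability indices \cite{Forney}. Their meaning is most visible in discrete time. For a controllable system with two inputs and indices $n_1\le n_2$, the shortest transition between two distinct equilibria takes $n_1$ steps, and $n_2$ steps are needed to reach all states. For hyperbolic systems, transport equations take the place of the chains, which leads to the hyperbolic controller form (HCF) (see \cite{Ecklebe} and the references therein). Schmidt, Gehring and Irscheid \cite{SGI} construct an HCF for a clamped Timoshenko beam in order to stabilize transitions between stationary configurations. Its transport equations have lengths $2\tau_1<2\tau_2$, the round-trip times of the fast and the slow wave. However, they are coupled by input predictions, so it is unclear whether these lengths retain the meaning of controllability indices.

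Minimal control times of hyperbolic systems have been studied since \cite{Russell}. The case without in-domain coupling is settled in \cite{Weck}. Coron and Nguyen \cite{CN} identify an optimal time for generic boundary couplings, and Hu and Olive \cite{HO21} determine the minimal time for exact controllability in $L^2$. For separated speeds, this time does not depend on the in-domain coupling, and for the beam it is $2\tau_2$. Recent work concerns null controllability \cite{HOconst,HOX}; see \cite{Survey} for a survey. Criteria for approximate controllability are available for systems that reduce to difference equations \cite{Chitour}, and reachable sets of two-velocity systems are studied in \cite{Belishev}. We are not aware of a determination of the minimal time for approximate controllability, or of the shortest transition, under general in-domain coupling.

This paper studies three times for systems with one fully actuated boundary: $\Tapp$ for approximate controllability, $\Tone$ for at least one transition between distinct stationary solutions, and $\Tall$ for all such transitions.
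\begin{enumerate}
\item For two transport equations in each direction and an invertible reflection, $\Tapp+\Tone$ is the sum of the four transport times (Theorem~\ref{th_sum}). This only requires $C^1$ speeds and a continuous coupling.
\item For constant coefficients, we give formulas for all three times, with no restriction on the dimensions, the multiplicities of the speeds or the couplings (Theorems~\ref{th_trans} and~\ref{th_app}).
\item For distinct constant speeds, generic constant in-domain coupling and at least as many inputs as unactuated equations, $\Tapp$ is the \emph{minimum} of a list of travel times whose \emph{maximum} is the optimal time of \cite{CN}, whatever the boundary coupling (Corollary~\ref{cor_gen}).
\item A uniform hinged beam with distinct speeds has $\Tapp=2\tau_1$ and $\Tone=2\tau_2$, the reverse of what the finite-dimensional case suggests (Theorem~\ref{th_beam}).
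\end{enumerate}

The first result starts from an observation on the input parametrization in \cite{SGI}: its determinant is a pure time shift, whatever the prediction kernels are. The second uses prediction and delay degrees, which adapt those introduced in \cite{Ecklebe} for systems without in-domain coupling, and the triangular decomposition of \cite{HO21}, applied here over a field of algebraic functions. It also uses the fact that an entire function cannot distinguish between the branches of an algebraic function. This idea is familiar from John's work on non-admissible data \cite{John} and from anti-locality \cite{Segal}.

Section~\ref{sec_problem} defines the system class and the three times, and Section~\ref{sec_flat} expresses them through a flat output. The sum rule is proved in Section~\ref{sec_sum} and the formulas in Section~\ref{sec_const}. They are evaluated for the beam in Section~\ref{sec_beam}.

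\emph{Notation}:
The Laplace transform is $\hat h(s)=\int_\R e^{-st}h(t)\,\dm t$. We write $F\preceq G$ if $|F(s)|\le C|s|^\nu G(s)$ for some $C,\nu$ and all large $|s|$ in the region considered. The symbol $\asymp$ denotes two-sided bounds with constant factors. The Paley--Wiener theorems \cite[Ch.~7]{Hormander} are used throughout. In particular, a signal of at most exponential growth with support bounded on the left vanishes for $t<a$ if and only if $\hat h\preceq e^{-a\Re s}$ in some right half-plane. The mirrored statement holds in left half-planes.


\section{Problem statement}
\label{sec_problem}

The displacement $w$ and the rotation $\varphi$ of a Timoshenko beam on $z\in[0,1]$ satisfy
\begin{subequations}\label{eq_beam}
\begin{align}
\varrho S\,\partial_t^2w&=\partial_z\big(\kappa(\partial_zw-\varphi)\big)\\
J\,\partial_t^2\varphi&=\partial_z(EI\,\partial_z\varphi)+\kappa(\partial_zw-\varphi),
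\end{align}
\end{subequations}
with positive $C^1$ coefficients. As in \cite{SGI}, the inputs are the shear force and the bending moment at $z=1$. The end $z=0$ may be \emph{clamped} ($w=\varphi=0$), \emph{free} ($\partial_zw-\varphi=\partial_z\varphi=0$), \emph{hinged} ($w=\partial_z\varphi=0$) or \emph{guided} ($\partial_zw-\varphi=\varphi=0$). With the wave speeds $\mu_1=\sqrt{\kappa/(\varrho S)}$ and $\mu_2=\sqrt{EI/J}$, the Riemann coordinates
\begin{equation}\label{eq_riemann}
x^\mp=\frac12\begin{bmatrix}\partial_tw\pm\mu_1(\partial_zw-\varphi)\\ \partial_t\varphi\pm\mu_2\,\partial_z\varphi\end{bmatrix}
\end{equation}
turn \eqref{eq_beam} into a system of the form
\begin{subequations}\label{eq_sys}
\begin{align}
\partial_tx(z,t)&=\Lambda(z)\partial_zx(z,t)+A(z)x(z,t)\label{eq_pde}\\
x^+(0,t)&=Qx^-(0,t)\label{eq_bc0}\\
x^-(1,t)&=Q_1x^+(1,t)+Bu(t).\label{eq_bc1}
\end{align}
\end{subequations}
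The four supports give the four matrices $Q=\diag(\pm1,\pm1)$, and the $L^2$ norm of $x$ is equivalent to the energy norm.

We consider \eqref{eq_sys} in general, with $\dim x^-=\dim u=m\ge1$, $\dim x^+=p\ge1$ and $n=m+p$. All matrices are real, $A$ is continuous, $B$ is invertible, and
\[
\Lambda=\diag(\lambda_1^-,\dots,\lambda_m^-,-\lambda_1^+,\dots,-\lambda_p^+)
\]
with positive $C^1$ functions $\lambda_i^\mp$. The components are numbered so that the transport times $\tau_i^\mp=\int_0^1\dm z/\lambda_i^\mp(z)$ are nondecreasing in $i$. For the beam, $\tau_i^-=\tau_i^+=\tau_i$.

A \emph{solution} is a weak solution of \eqref{eq_pde} that belongs to $C(\R;L^2(0,1))\cap C([0,1];L^2_{\mathrm{loc}}(\R))$. A \emph{motion} is a solution that also satisfies \eqref{eq_bc0}. Equation \eqref{eq_bc1} then merely defines the input. Let $\cR_T$ be the space of states $x(\cdot,T)$ of motions that vanish for $t\le0$. The system is approximately controllable in time $T$ if $\cR_T$ is dense in $L^2(0,1)^n$. A \emph{transition} of duration $T$ is a motion that agrees with one time-independent motion for $t\le0$ and with a different one for $t\ge T$.

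The objective is to determine
\begin{itemize}
\item $\Tapp$, the infimum of all $T$ for which $\cR_T$ is dense,
\item $\Tone$, the infimum of the durations of all transitions,
\item $\Tall$, the infimum of all $T$ such that any two distinct stationary motions are joined by a transition of duration~$T$.
\end{itemize}
We admit complex-valued signals, which changes none of these times.


\section{Flatness-based parametrization}
\label{sec_flat}

Two standard consequences of the method of characteristics are needed (see, e.g., \cite{BC,Li}).
\begin{itemize}
\item[(P1)] Forward in time, any state in $L^2$ and any inflows $x^-(1,\cdot)$, $x^+(0,\cdot)$ in $L^2_{\mathrm{loc}}$ determine a unique solution. Any state and any inflow $x^-(1,\cdot)$ determine a unique motion. The same holds backward in time with $\mp$ exchanged, where for motions we require $Q$ to be invertible. Compactly supported inflows lead to at most exponential growth.
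\item[(P2)] Every $\xi\in L^2_{\mathrm{loc}}(\R)^n$ is the trace $x(0,\cdot)$ of exactly one solution. For some $\bar\tau>0$, the state $x(\cdot,t)$ is a bounded linear function of $\xi|_{(t-\bar\tau,t+\bar\tau)}$.
\end{itemize}
By (P2), $y(t)=x^-(0,t)$ is a flat output. Motions correspond bijectively to signals $y\in L^2_{\mathrm{loc}}(\R)^m$ through
\begin{equation}
\xi=Ny,\qquad N=\begin{bmatrix}I_m\\Q\end{bmatrix},
\end{equation}
and stationary motions correspond to constant $y$. In the Laplace domain, $\hat x(z,s)=\Phi(z,s)\hat\xi(s)$, where
\begin{equation}\label{eq_Phi}
\partial_z\Phi=\Lambda^{-1}(sI_n-A)\Phi,\qquad\Phi(0,s)=I_n.
\end{equation}

\subsection{Transitions and loops}

Let $\cL_T$ be the space of motions that vanish outside $[0,T]$. We call them \emph{loops}.

\begin{lemma}\label{lem_loop}
$\Tone$ is the infimum of all $T$ with $\cL_T\ne\{0\}$. $\Tall$ is the infimum of all $T$ for which $\cL_T$ contains $m$ loops whose flat outputs satisfy $\det[\hat y_1,\dots,\hat y_m]\not\equiv0$.
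\end{lemma}
\begin{proof}
If a transition of duration $T$ changes $y$ by $d$, then $x(\cdot,t)-x(\cdot,t-\varepsilon)$ is a loop in $\cL_{T+\varepsilon}$ with $\hat y(0)=\varepsilon d$. This gives one inequality in each claim.

Conversely, the time integral of a loop in $\cL_T$ leads from zero to the stationary motion with flat output $\hat y(0)$. If $\hat y(0)=0$, the integral is again a loop in $\cL_T$, with transform $\hat y/s$. Thus, finitely many integrations of a nonzero loop produce a transition of duration $T$. For the second claim, choose the $m$ loops so that the determinant vanishes to the lowest possible order at $s=0$. If this order were positive, a nontrivial combination would have $\hat y(0)=0$. Exchanging one of the loops involved for the integral of that combination would lower the order. Hence, the $\hat y_j(0)$ span $\C^m$.
\end{proof}

\subsection{Functionals of the state}

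By (P2), each row $\psi\in L^2(0,1)^{1\times n}$ has a unique compactly supported \emph{kernel} $g\in L^2(\R)^{1\times n}$ such that
\begin{equation}\label{eq_kernel}
\textstyle\int_0^1\psi(z)x(z,t)\,\dm z=(g*\xi)(t)
\end{equation}
for all solutions. Exponential solutions give $\hat g(s)=\int_0^1\psi(z)\Phi(z,s)\,\dm z$. We write $\cR_T^\perp$ for the space of rows $\psi$ that annihilate $\cR_T$.

\begin{lemma}\label{lem_func}
The map $\psi\mapsto g$ is injective. A compactly supported $g\in L^2$ is a kernel if and only if $(g*\xi)(0)=0$ for all solutions that vanish for $t\le0$ and for all that vanish for $t\ge0$. It suffices to test those with compactly supported inflows. If $Q$ is invertible, the same holds with motions and $y$ in place of solutions and $\xi$.
\end{lemma}
\begin{proof}
Choose $L\ge\bar\tau$ such that $g$ is supported in $[-L,L]$. By (P1) and (P2), $\xi\mapsto x(\cdot,0)$ is a bounded surjection from $L^2(-L,L)^n$ onto $L^2(0,1)^n$. This gives injectivity. By the open mapping theorem, a bounded functional factors through this surjection if and only if it vanishes whenever $x(\cdot,0)=0$. Such a solution is the sum of its restrictions to $t\ge0$ and $t\le0$, and both are solutions when extended by zero. Cutting off their inflows for $|t|>L$ does not change $(g*\xi)(0)$. The argument for motions is identical.
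\end{proof}


\section{A sum rule for two inputs}
\label{sec_sum}

In this section, $m=p=2$ and $Q$ is invertible. Set $\Sigma^\mp=\tau_1^\mp+\tau_2^\mp$ and $\Sigma=\Sigma^-+\Sigma^+$. Let $P^-(s)$ and $P^+(s)$ be the upper and lower $2\times2$ blocks of $\Phi(1,s)N$, so that $\hat x^\mp(1,s)=P^\mp(s)\hat y(s)$.

In the coordinates of \cite[Sec.~III-B]{SGI}, the input parametrization is triangular with determinant $e^{\Sigma s}$. The following substitute needs neither a Volterra transformation nor separated speeds.

\begin{lemma}\label{lem_det}
One has $|\det P^-|\asymp e^{\Sigma^-\Re s}$ in a right half-plane and $|\det P^+|\asymp e^{-\Sigma^+\Re s}$ in a left half-plane.
\end{lemma}
\begin{proof}
By \eqref{eq_Phi}, the vector $\eta\in\C^6$ of the $2\times2$ minors of $\Phi(z,s)N$ satisfies $\partial_z\eta=(sD(z)+H(z))\eta$. Here, $H$ is bounded and $D$ is diagonal, each entry being a sum of two diagonal entries of $\Lambda^{-1}$. Let $\eta_1$ be the upper minor. Then $\eta_1(0)=1$, and $D_{11}=1/\lambda_1^-+1/\lambda_2^-$ exceeds all other $D_{jj}$ by at least some $c>0$. Put
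\[
\tilde\eta(z)=\eta(z)\exp\big(-\textstyle\int_0^z(sD_{11}+H_{11})\,\dm\zeta\big).
\]
Variation of constants and Gronwall's inequality show that $\tilde\eta$ is uniformly bounded for $\Re s\ge0$. Variation of constants then gives $|\tilde\eta_j(z)|\le C(e^{-cz\Re s}+1/\Re s)$ for $j\ne1$. Since $\partial_z\tilde\eta_1=\sum_{j\ne1}H_{1j}\tilde\eta_j$, we obtain $\tilde\eta_1(1)=1+O(1/\Re s)$, which is the first claim. The second follows in the same way from the lower minor, whose initial value is $\det Q\ne0$.
\end{proof}

With two inputs, rotating a kernel by a right angle produces a flat output. This converts obstructions to controllability into loops.

\begin{theorem}[Sum rule]\label{th_sum}
Let $m=p=2$ and $\det Q\ne0$. For $0\le T\le\Sigma$, the vector spaces $\cR_T^\perp$ and $\cL_{\Sigma-T}$ are isomorphic. Consequently,
\begin{equation}\label{eq_sum}
\Tapp+\Tone=\tau_1^-+\tau_2^-+\tau_1^++\tau_2^+.
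\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_func} and time invariance, $\cR_T^\perp$ is isomorphic to the space of compactly supported $f\in L^2(\R)^{1\times2}$ such that
\begin{itemize}
\item[(i)] $f*y=0$ on $t\le T$ for motions vanishing on $t\le0$,
\item[(ii)] $f*y=0$ on $t\ge0$ for motions vanishing on $t\ge0$.
\end{itemize}
The motions to be tested in (i) have $\hat y=(P^-)^{-1}\hat v$, where the inflow $v$ is any $L^2$ signal with compact support in $[0,\infty)$. Such a $\hat v$ is bounded for $\Re s\ge0$, and it may be $(1-e^{-s})/s$ times a unit vector. The motions in (ii) are described likewise by $P^+$. Hence, (i) and (ii) are equivalent to
\begin{equation}\label{eq_f}
\hat f(P^-)^{-1}\preceq e^{-T\Re s}\quad\text{and}\quad\hat f(P^+)^{-1}\preceq1
\end{equation}
in a right and a left half-plane, respectively.

Let $x_f$ be the motion with flat output
\[
y_f=\Omega f^\top,\qquad\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
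\]
Every $2\times2$ matrix satisfies $P\Omega P^\top=(\det P)\Omega$. Therefore,
\[
\hat x_f^\mp(1,s)=P^\mp\Omega\hat f^\top=(\det P^\mp)\,\Omega\big(\hat f(P^\mp)^{-1}\big)^\top.
\]
By Lemma~\ref{lem_det}, \eqref{eq_f} holds if and only if $x_f^-(1,t)=0$ for $t<T-\Sigma^-$ and $x_f^+(1,t)=0$ for $t>\Sigma^+$. The motion $x_f$ vanishes for large $|t|$ by (P2). By (P1), the two conditions thus say that $x_f$ vanishes outside $[T-\Sigma^-,\Sigma^+]$, an interval of length $\Sigma-T$. Every motion supported there is of the form $x_f$, which proves the isomorphism. Lemma~\ref{lem_loop} gives \eqref{eq_sum}.
\end{proof}

In particular, $\Tapp+\Tone=2\tau_1+2\tau_2$ for every beam \eqref{eq_beam}, uniform or not, with any of the four supports.


\section{Minimal times for constant coefficients}
\label{sec_const}

From now on, $\Lambda$ and $A$ are constant, while $m$, $p$ and $Q$ are arbitrary. Then $\Phi(z,s)=e^{zM(s)}$ with $M(s)=\Lambda^{-1}(sI_n-A)$.

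\subsection{Lengths of the parametrization}

Let $\K$ be the field of germs of meromorphic functions at $s=\infty$ that are algebraic over $\C(s)$. A subspace of $\K^n$ is \emph{rational} if it has a basis in $\C(s)^n$. An example is $\cN=N\K^m$.

For each distinct eigenvalue $\theta$ of $\Lambda^{-1}$, i.e., $\theta=\tau_i^-$ or $\theta=-\tau_i^+$, let $\Pi_\theta(s)$ be the Riesz projector of $M(s)/s$ for the group of eigenvalues near $\theta$. It is holomorphic at $s=\infty$ and algebraic \cite[Ch.~II]{Kato}, so its entries lie in $\K$. We set $\Pi^-=\sum_{\theta>0}\Pi_\theta$ and $\Pi^+=\sum_{\theta<0}\Pi_\theta$. For $0\ne v\in\K^n$, define
\begin{subequations}
\begin{align}
\alpha(v)&=\max\big(\{0\}\cup\{\theta:\Pi_\theta v\ne0\}\big)\\
\beta(v)&=\max\big(\{0\}\cup\{-\theta:\Pi_\theta v\ne0\}\big),
\end{align}
\end{subequations}
and let $\alpha(0)=\beta(0)=-\infty$. These numbers are the prediction and the delay amplitude of the parametrization in the direction $v$.

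Both functions are \emph{degrees}: they are finite except at $0$, and their sublevel sets are subspaces. A degree takes finitely many values. It passes to a subspace by restriction and to a quotient by minimizing over representatives. Any two flags in a finite-dimensional space $V$ have a common basis (the Bruhat decomposition). Hence, two degrees $\alpha,\beta$ on $V\ne\{0\}$ admit an \emph{adapted basis} $e_1,\dots,e_r$, for which
\[
\alpha\Big(\sum_ic_ie_i\Big)=\max_{c_i\ne0}\alpha_i,\qquad\beta\Big(\sum_ic_ie_i\Big)=\max_{c_i\ne0}\beta_i,
\]
where $\alpha_i=\alpha(e_i)$ and $\beta_i=\beta(e_i)$. The pairs $(\alpha_i,\beta_i)$ do not depend on the basis, because the dimensions of the spaces $\{\alpha\le a,\ \beta\le b\}$ count them. We call $\alpha_i+\beta_i$ the \emph{lengths} of $V$ and denote the extreme ones by $\lmin(V)$ and $\lmax(V)$. Note that $\lmin(V)$ is the minimum of $\alpha+\beta$ on $V\setminus\{0\}$. In a quotient, $\alpha$ and $\beta$ are minimized separately.

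\begin{lemma}\label{lem_growth}
Let $e_1,\dots,e_r$ be an adapted basis of a subspace of $\K^n$. For large $|s|$, the quantities
\[
\sup_z\Big|\Phi(z,s)\sum_ic_ie_i(s)\Big|,\qquad\sum_i|c_i|\max\big(e^{\alpha_i\Re s},e^{-\beta_i\Re s}\big)
\]
bound each other up to a factor $C|s|^\nu$, uniformly in $c\in\C^r$.
\end{lemma}
\begin{proof}
Since $(\Lambda^{-1}-\theta I_n)\Pi_\theta(\infty)=0$, the matrix $(M-\theta sI_n)\Pi_\theta$ is bounded near infinity. The projectors are bounded and commute with $M$. Thus,
\begin{equation}\label{eq_modes}
|\Phi(z,s)v|\asymp\sum_\theta e^{\theta z\Re s}|\Pi_\theta(s)v|,\qquad v\in\C^n.
\end{equation}
This bounds the first quantity by the second. For the converse, let $\Re s\ge0$. If $\alpha_i>0$, the $i$-th coordinate functional vanishes on all vectors $v$ of the subspace with $\Pi_\theta v=0$ for all $\theta\ge\alpha_i$. It is therefore a fixed $\K$-linear combination of the entries of these $\Pi_\theta v$. So \eqref{eq_modes} at $z=1$ bounds $|c_i|e^{\alpha_i\Re s}$. If $\alpha_i=0$, use $z=0$. The case $\Re s\le0$ is symmetric.
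\end{proof}

A function $F$ that is holomorphic for large $|s|$ is said to have the \emph{window} $(a,b)$ if $F\preceq e^{-a\Re s}$ for $\Re s\ge0$ and $F\preceq e^{-b\Re s}$ for $\Re s\le0$. Windows are preserved by $\K$-linear combinations. The transform of a signal supported in $[a,b]$ has the window $(a,b)$, but we require neither that $F$ is entire nor that $a\le b$. The next two lemmas are proved in the Appendix. Both are also used in transposed form.

\begin{lemma}[Rigidity]\label{lem_rigid}
(a) A function with a window $(a,b)$, $a>b$, is zero. (b) For an entire row vector $F$, the subspace $\{v\in\K^n:Fv=0\}$ is rational.
\end{lemma}

\begin{lemma}[Existence]\label{lem_exist}
Let $e_1,\dots,e_r$ be a basis of $\K^r$, let $a_i\le b_i$ for all $i$, and let $\nu\in\mathbb N$. For each $j$ with $a_j<b_j$, there is an entire row vector $F_j$ such that
\[
|F_je_i|\le C|s|^{-\nu}\max\big(e^{-a_i\Re s},e^{-b_i\Re s}\big)
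\]
for all $i$ and large $|s|$. These rows can be chosen linearly independent for all sufficiently negative real $s$.
\end{lemma}

\subsection{Transitions}

\begin{theorem}\label{th_trans}
For constant coefficients,
\begin{equation}
\Tall=\lmax(\cN)\quad\text{and}\quad\Tone=\min_U\lmax(U),
\end{equation}
where $U$ ranges over the nonzero rational subspaces of $\cN$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem_loop}. For a loop in $\cL_T$, $\hat x(z,\cdot)$ has the window $(0,T)$ uniformly in $z$. Suppose that $\hat\xi=\sum_ic_i(s)e_i(s)$ for an adapted basis of some $U\subseteq\cN$. By Lemma~\ref{lem_growth}, $c_i$ has the window $(\alpha_i,T-\beta_i)$. Lemma~\ref{lem_rigid}(a) yields
\begin{equation}\label{eq_long}
c_i=0\quad\text{whenever}\quad\alpha_i+\beta_i>T.
\end{equation}
For $U=\cN$, this shows $\Tall\ge\lmax(\cN)$. For a nonzero loop, let $U$ instead be the common null space of all rows $l\in\K^{1\times n}$ with $l\hat\xi=0$. It is a nonzero subspace of $\cN$, and it is rational by Lemma~\ref{lem_rigid}(b). By construction, $\hat\xi$ has an expansion in an adapted basis of $U$, and no coefficient is identically zero. So \eqref{eq_long} gives $\lmax(U)\le T$.

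Conversely, let $U\subseteq\cN$ be rational of dimension $r\ge1$ with $\lmax(U)<T$. Identify $\K^r$ with $U$ by a polynomial $n\times r$ matrix. Apply the transpose of Lemma~\ref{lem_exist} to the coordinate functionals of an adapted basis, with $(a_i,b_i)=(\alpha_i,T-\beta_i)$ and $\nu$ large. This gives $r$ entire vectors $\hat\xi_j=N\hat y_j$, linearly independent for some $s$. By Lemma~\ref{lem_growth},
\[
\sup_z|\Phi(z,s)\hat\xi_j(s)|\le C|s|^{-2}\max\big(1,e^{-T\Re s}\big)
\]
for large $|s|$. Hence, each $\Phi\hat\xi_j$ is the transform of a continuous loop in $\cL_T$. This proves both upper bounds.
\end{proof}

\subsection{Approximate controllability}

To describe $\cR_T^\perp$, we introduce a further degree on $\K^n$,
\[
\alpha_T(v)=\min_{v'\in\cN}\max\big(\alpha(v-v'),\,\alpha(v')-T\big).
\]
It satisfies $\alpha_T\le\alpha$ and
\begin{equation}\label{eq_alphaT}
\alpha_T=\alpha-T\ \text{ on }\cN,\qquad\alpha_T\ge0\ \text{ outside }\cN.
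\end{equation}

\begin{lemma}\label{lem_annih}
A compactly supported $g\in L^2(\R)^{1\times n}$ is the kernel of an element of $\cR_T^\perp$ if and only if $\hat gv$ has the window $(-\alpha_T(v),\beta(v))$ for every nonzero $v\in\K^n$.
\end{lemma}
\begin{proof}
Let $\psi\in\cR_T^\perp$. Since $\hat g=\int_0^1\psi\Phi\,\dm z$, Lemma~\ref{lem_growth} gives the window $(-\alpha(v),\beta(v))$ for $\hat gv$. For $v\in\cN$ and large $\nu$, the function $s^{-\nu}e^{-\alpha(v)s}\Phi(z,s)v$ is $O(|s|^{-2})$ in a right half-plane, uniformly in $z$. It is thus the transform of a motion that vanishes for $t\le0$. For this motion, $g*\xi=0$ on $t\le T$. Hence, $\hat gv\preceq e^{(\alpha(v)-T)\Re s}$ in a right half-plane. This extends to $\Re s\ge0$, as exponential factors are immaterial on a vertical strip. The claimed window follows by linearity.

Conversely, assume the windows. Consider a solution with compactly supported inflows that vanishes for $t\le0$. Then $\sup_z|\hat x|$ is bounded in a right half-plane. Expand $\hat\xi$ in a basis of $\K^n$ adapted to $\alpha,\beta$. By Lemma~\ref{lem_growth}, the coefficients satisfy $c_i\preceq e^{-\alpha_i\Re s}$. So $\hat g\hat\xi\preceq1$, and the continuous function $g*\xi$ vanishes for $t\le0$. Solutions that vanish for $t\ge0$ are treated with $\beta$ in a left half-plane. By Lemma~\ref{lem_func}, $g$ is the kernel of some $\psi$. For a motion that vanishes for $t\le0$, we may cut off the inflow after time $T$ and expand $\hat\xi$ in an adapted basis of $\cN$. By \eqref{eq_alphaT}, $\hat g\hat\xi\preceq e^{-T\Re s}$, so $(g*\xi)(T)=0$. Thus, $\psi\in\cR_T^\perp$.
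\end{proof}

The condition $\rank Q=p$ for exact controllability \cite{HO21} is now replaced by
\begin{equation}\label{eq_rank}
\rank_\K(\Pi^+N)=p.
\end{equation}
Evaluation at $s=\infty$ shows that $\rank Q=p$ implies \eqref{eq_rank}, and that $\rank_\K(\Pi^-N)=m$ always holds. In other words, $\K^n=\cN+\{\alpha\le0\}$ is always true, and \eqref{eq_rank} means $\K^n=\cN+\{\beta\le0\}$.

\begin{theorem}\label{th_app}
Let the coefficients be constant. If \eqref{eq_rank} fails, then $\Tapp=\infty$. Otherwise,
\begin{equation}\label{eq_Tapp}
\Tapp=\max_W\lmin(\cN/W),
\end{equation}
where $W$ ranges over the rational subspaces $W\subsetneq\cN$.
\end{theorem}
\begin{proof}
Assume \eqref{eq_rank}, and let $T$ exceed the maximum. Let $g$ be the kernel of some $\psi\in\cR_T^\perp$. By Lemma~\ref{lem_rigid}(b), $W=\{v\in\cN:\hat gv=0\}$ is rational. If $W\ne\cN$, there is a nonzero class $[v]\in\cN/W$ with $\alpha([v])+\beta([v])<T$. The function $\hat gv$ depends only on the class. By Lemma~\ref{lem_annih}, applied with the best representative in each half-plane, it has the window $(T-\alpha([v]),\beta([v]))$. Lemma~\ref{lem_rigid}(a) gives $v\in W$, a contradiction. Hence, $\hat g$ annihilates $\cN$. Since $\K^n=\cN+\{\alpha\le0\}=\cN+\{\beta\le0\}$, all entries of $\hat g$ have the window $(0,0)$. They are therefore polynomials, and $g\in L^2$ forces $g=0$. So $\cR_T$ is dense.

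For the converse, consider two cases. Either $W\subsetneq\cN$ is rational and $T<\lmin(\cN/W)$, or \eqref{eq_rank} fails, $W=\cN$ and $T$ is arbitrary. Equip $\K^n/W$ with the degrees $\alpha_T$ and $\beta$. By \eqref{eq_alphaT}, nonzero classes in $\cN/W$ satisfy $\alpha_T+\beta>0$, and all other nonzero classes satisfy $\alpha_T\ge0$ and $\beta\ge0$. For a basis adapted to $\alpha_T,\beta$, we thus have
\[
a_i:=-\alpha_T(e_i)\le\beta(e_i)=:b_i.
\]
If all these inequalities were equalities, then $a_i=b_i=0$ for all $i$, and both degrees would vanish on every nonzero class. In the first case, this contradicts $\alpha_T+\beta>0$ on $\cN/W$. In the second, it implies \eqref{eq_rank}. So $a_j<b_j$ for some $j$.

Identify $\K^n/W$ with $\K^r$ by a polynomial $r\times n$ matrix $K$ with null space $W$. Take $F_j$ from Lemma~\ref{lem_exist} with $\nu$ large. Then $\hat g=F_jK$ is the transform of a nonzero, continuous, compactly supported row $g$. It annihilates $W$, and $\hat ge_i$ has the window $(a_i,b_i)$. As the basis is adapted, the condition of Lemma~\ref{lem_annih} holds for all $v$. Hence, $\cR_T^\perp\ne\{0\}$.
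\end{proof}

\begin{remark}
Under \eqref{eq_rank}, whether $T>\Tapp$ is decided in at most $m$ steps. Start with $W=\{0\}$. While $\cN/W$ contains a nonzero class $[v]$ with $\alpha([v])+\beta([v])<T$, replace $W$ by the smallest rational subspace containing $W$ and $v$. By induction, $W$ stays inside every rational $W'\subsetneq\cN$ with $\lmin(\cN/W')\ge T$. Thus, $T>\Tapp$ if and only if the procedure ends with $W=\cN$.
\end{remark}

\subsection{Generic in-domain coupling}

The formulas become fully explicit when the branches of the dispersion relation can be permuted arbitrarily. Let $\Delta(s)$ be the discriminant of $\det(kI_n-M(s))$ with respect to $k$, and set
\begin{equation}
L_i=\tau_i^-+\tau_{p+1-i}^+,\qquad i=1,\dots,m,
\end{equation}
with $\tau_j^+=0$ for $j\le0$. For $m\ge p$, $\max_iL_i$ is the optimal time of \cite{CN}. No choice of $Q$ and $A$ gives exact controllability in a shorter time \cite[Rem.~1.14]{HO21}.

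\begin{corollary}\label{cor_gen}
Let $\Lambda$ be constant with distinct diagonal entries. For all $A$ outside a proper algebraic subset of $\R^{n\times n}$, $\Delta$ has only simple zeros. In that case, for every $Q$,
\[
\Tone=\Tall=\max_iL_i,\qquad
\Tapp=\begin{cases}\min_iL_i,&m\ge p\\ \infty,&m<p.\end{cases}
\]
\end{corollary}
\begin{proof}
Let $\theta_1<\dots<\theta_n$ be the eigenvalues of $\Lambda^{-1}$, and let $k_j=\theta_js+O(1)$ be those of $M(s)$. Then $\Delta$ has degree $n(n-1)$ and a leading coefficient independent of $A$. Having a multiple zero is thus a polynomial condition on $A$, and one example suffices. Take $M=\diag(\theta_js+h_j)+\varepsilon H$, where $H$ has zeros on the diagonal and ones elsewhere. Choose the real $h_j$ such that the points $s_{ij}$, $i<j$, at which two diagonal entries agree are distinct. First-order perturbation theory gives
\[
\varepsilon^{-2}\Delta(s_{ij}+\varepsilon\sigma)\to C_{ij}\big((\theta_i-\theta_j)^2\sigma^2+4\big),\quad C_{ij}\ne0,
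\]
as $\varepsilon\to0$. So for small $\varepsilon>0$, there are two distinct zeros near each $s_{ij}$, and all zeros are simple.

Now let $\Delta$ have only simple zeros. The characteristic polynomial is irreducible over $\C(s)$. Otherwise, the resultant of two complementary monic factors would be a nonconstant polynomial in $s$ whose square divides $\Delta$. Its Galois group is therefore transitive. It is generated by the local monodromies at the zeros of $\Delta$, which are transpositions. Hence, it is the full symmetric group.

For a rational subspace $U$ of dimension $r$ and $\cI\subseteq\{1,\dots,n\}$, let $U_\cI$ consist of all $v\in U$ with $\Pi_{\theta_j}v=0$ for $j\notin\cI$. The Galois group permutes the projectors, so $\dim U_\cI$ depends only on $|\cI|$. Some $n-r$ eigenvectors span a complement of $U$. Consequently,
\begin{equation}\label{eq_general}
U_\cI=\{0\}\quad\text{whenever}\quad|\cI|\le n-r.
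\end{equation}
For $|\cI|=n-r+1$, it follows that $U_\cI$ is a line whose generator has $\Pi_{\theta_j}v\ne0$ for all $j\in\cI$. The generators for the intervals $\cI=\{i,\dots,i+n-r\}$, $i=1,\dots,r$, have distinct first indices and distinct last indices. They thus form an adapted basis of $U$.

For $U=\cN$, this basis $e_1,\dots,e_m$ has the lengths $L_i$. For a nonzero rational $U\subseteq\cN$, each interval of $\cN$ is contained in an interval of $U$, so $\lmax(U)\ge\lmax(\cN)$. Theorem~\ref{th_trans} gives $\Tone$ and $\Tall$.

If $m<p$, then \eqref{eq_rank} fails. If $m\ge p$, then \eqref{eq_general} gives $\dim(\cN\cap\ker\Pi^+)\le m-p$, which is \eqref{eq_rank}. Again by \eqref{eq_general}, a rational $W\subsetneq\cN$ contains none of the $e_i$. Hence, $\lmin(\cN/W)\le\min_iL_i$, with equality for $W=\{0\}$. Theorem~\ref{th_app} completes the proof.
\end{proof}


\section{Results for the Timoshenko beam}
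\label{sec_beam}

The beam is not covered by Corollary~\ref{cor_gen}, because its wave numbers occur in pairs $\pm k$. As a result, the support matters. The minimal time for exact controllability is $2\tau_2$ for all four supports \cite[Thm.~1.9]{HO21}.

\begin{theorem}\label{th_beam}
For the beam \eqref{eq_beam} with constant coefficients, $\tau_1<\tau_2$ and the state \eqref{eq_riemann}, the three times are as follows.
\begin{center}
\begin{tabular}{l|ccc}
end $z=0$ & $\Tapp$ & $\Tone$ & $\Tall$\\ \hline
clamped, free & $\tau_1+\tau_2$ & $\tau_1+\tau_2$ & $\tau_1+\tau_2$\\
hinged, guided & $2\tau_1$ & $2\tau_2$ & $2\tau_2$
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
The ansatz $(\hat w,\hat\varphi)=(k,d)e^{kz}$ solves the transformed equations \eqref{eq_beam} if $d=k^2-s^2/\mu_1^2$ and
\begin{equation}\label{eq_disp}
d^2+(\mu_1^{-2}-\mu_2^{-2})s^2d+\tfrac{\varrho S}{EI}s^2=0.
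\end{equation}
The discriminant $s^2\big((\tau_2^2-\tau_1^2)^2s^2-4\varrho S/(EI)\big)$ is not a square in $\C(s)$. So the roots $d_1,d_2$ are distinct, nonzero and not rational. We number them such that the eigenvalues of $M(s)$ are $\pm k_i$ with $k_i=\tau_is+O(1)$. A vector in $\K^4$ is then described by amplitudes $c_i^\mp\in\K$ through
\begin{align*}
\hat w&=\textstyle\sum_ik_i(c_i^-e^{k_iz}-c_i^+e^{-k_iz})\\
\hat\varphi&=\textstyle\sum_id_i(c_i^-e^{k_iz}+c_i^+e^{-k_iz}),
\end{align*}
where $c_i^\mp$ belongs to $\theta=\pm\tau_i$. With $\delta_i=c_i^--c_i^+$ and $\sigma_i=c_i^-+c_i^+$, the values at $z=0$ are
\begin{align*}
\hat w&=\textstyle\sum_ik_i\delta_i,&\partial_z\hat\varphi&=\textstyle\sum_ik_id_i\delta_i,\\
\hat\varphi&=\textstyle\sum_id_i\sigma_i,&\partial_z\hat w-\hat\varphi&=(s/\mu_1)^2\textstyle\sum_i\sigma_i.
\end{align*}

\emph{Clamped or free end.} The space $\cN$ is defined by one equation for $\delta$ and one for $\sigma$, all coefficients being nonzero. Thus, $c_2^-=c_2^+=0$ holds only for the zero vector of $\cN$. The conditions $c_2^-=0$ and $c_2^+=0$ therefore define two different lines in $\cN$. Since $\Pi^-$ and $\Pi^+$ are injective on $\cN$, these lines have $(\alpha,\beta)=(\tau_1,\tau_2)$ and $(\tau_2,\tau_1)$. They provide an adapted basis, so $\lmin(\cN)=\lmax(\cN)=\tau_1+\tau_2$. By Theorem~\ref{th_trans}, $\Tone=\Tall=\tau_1+\tau_2$.

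\emph{Hinged or guided end.} Since $d_1\ne d_2$, the space $\cN$ is given by $\delta_1=\delta_2=0$ or by $\sigma_1=\sigma_2=0$, respectively. The pure fast wave $e_1$ and the pure slow wave $e_2$ form an adapted basis, with lengths $2\tau_1$ and $2\tau_2$. Every vector of $\cN$ outside $\K e_1$ has $\alpha+\beta=2\tau_2$. The line $\K e_1$ is not rational. Indeed, on this line, the values at $z=0$ satisfy $\hat\varphi/(\partial_z\hat w-\hat\varphi)=d_1\mu_1^2/s^2$ in the hinged case and $\partial_z\hat\varphi/\hat w=d_1$ in the guided case. By Theorem~\ref{th_trans}, $\Tone=\Tall=2\tau_2$.

In all cases, $\Tapp$ follows from Theorem~\ref{th_sum}.
\end{proof}

The beam simulated in \cite{SGI} has $\tau_1=0.8$ and $\tau_2=1.4$, so exact controllability requires the time $2.8$. Clamped, it has $\Tapp=\Tone=2.2$. With a hinge instead, $\Tapp=1.6$ and $\Tone=2.8$. The proof of Theorem~\ref{th_app} explains the value $1.6$. After one fast round trip, a functional in $\cR_T^\perp$ must annihilate the fast wave $e_1$. Analytic continuation around a branch point of \eqref{eq_disp} turns the fast wave into the slow one, which is therefore annihilated as well.

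\begin{remark}
For the hinged beam, $x$ does not contain the angle $\varphi(0,t)$. Adding it to the state does not change $\Tapp$. Let $T>2\tau_1$, and suppose that $\int_0^1\psi x(z,T)\,\dm z+c\,\varphi(0,T)=0$ for all motions that start from the zero configuration at $t=0$. Write $\partial_t\varphi(0,t)=l\xi(t)$ with a constant row $l$. As in Lemma~\ref{lem_annih}, the entire row $F=s\hat g+cl$ is such that $Fv$ has the window $(T-\alpha(v),\beta(v))$ for $v\in\cN$. The first part of the proof of Theorem~\ref{th_app} gives $FN=0$. At $s=0$, this yields $c=0$, and hence $\psi=0$. On the other hand, an exact rest-to-rest rotation is a nonzero loop. The beam can thus be rotated to within any tolerance in any time above $2\tau_1$, but not exactly in less than $2\tau_2$.
\end{remark}

\begin{remark}
For two transport equations with freely assignable inflows, every $\cR_T$ is closed. For the beams of Theorem~\ref{th_beam}, $\cR_T$ is dense but not closed if $\Tapp<T<2\tau_2$. Hence, no isomorphism of $L^2$ state spaces maps their motions onto those of such a system. This limits the transformations that could remove the input predictions from the HCF, a question raised in \cite{SGI}.
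\end{remark}


\section{Concluding remarks}
\label{sec_concl}

The total length of the beam's HCF equals $\Tapp+\Tone$, but the two summands need not be the individual lengths. For constant coefficients, they are determined by the reflection of the modes at the unactuated end and by which combinations of modes are rational in $s$. For variable coefficients, only the sum rule is proved here, and the individual times remain to be found. We also give no estimate of the control cost. For $\Tapp<T<\Tone$, the cost of an approximate transition must diverge as the tolerance tends to zero, since a weak limit of bounded inputs would realize the transition exactly. The rate of this divergence is a topic for further work.


\section*{Appendix: Rigidity and existence}

\emph{Proof of Lemma~\ref{lem_rigid}.}
(a) Choose $b<c<a$. The function $e^{cs}F(s)$ is polynomially bounded for large $|s|$ and hence meromorphic at infinity. It decays exponentially on the positive real axis, so it is zero.

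(b) Let $Fv=0$. The entries of $v$ generate a finite extension of $\C(s)$. Let $\zeta\in\K$ be a primitive element, of degree $d$. Then $v=\sum_{j<d}\zeta^jv_j$ with $v_j\in\C(s)^n$, and
\[
\textstyle\sum_{j<d}(Fv_j)\,\zeta^j=0.
\]
The functions $Fv_j$ are single-valued and meromorphic on $\C$. By analytic continuation, the identity holds for all $d$ branches of $\zeta$. A polynomial of degree less than $d$ with $d$ distinct roots is zero, so $Fv_j=0$ for all $j$. The subspace is therefore spanned by its rational elements. \hfill$\blacksquare$

\emph{Proof of Lemma~\ref{lem_exist}.}
Choose $r_0>0$ such that $V=[e_1,\dots,e_r]$ is holomorphic and invertible for $r_0\le|s|<\infty$, and put $G=\diag(e^{-a_is})V^{-1}$. Let $\mathcal H$ be the closed span of the negative powers of $s$ in $L^2$ of the circle $|s|=r_0$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal H$. A block Toeplitz operator with a continuous, everywhere invertible symbol is Fredholm \cite{BS}. Hence, the range of
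\[
h\mapsto\mathcal P(s^{-\nu}hG),\qquad h\in\mathcal H^{1\times r},
\]
has finite codimension in $\mathcal H^{1\times r}$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,b_j-a_j)$, and let $\epsilon_j$ be the $j$-th unit row. The polynomials form an infinite-dimensional space. So there are a polynomial $q\ne0$ and $h\in\mathcal H^{1\times r}$ such that
\[
F_j=(q\hat\chi\,\epsilon_j+s^{-\nu}h)\,G
\]
satisfies $\mathcal PF_j=0$. The row $F_j$ is holomorphic for $|s|>r_0$, and its Laurent series has no negative powers. It thus extends to an entire function. Moreover,
\[
F_je_i=(q\hat\chi\,\delta_{ij}+s^{-\nu}h_i)\,e^{-a_is},
\]
with the Kronecker symbol $\delta_{ij}$. Here, $h(s)\to0$ at infinity, and $|q\hat\chi|\le C|s|^{-\nu}\max(1,e^{-(b_j-a_j)\Re s})$ because $\chi$ is smooth. This gives the bounds. Finally, $|q\hat\chi|\to\infty$ as $s\to-\infty$ along the real axis, so $F_jG^{-1}/(q\hat\chi)\to\epsilon_j$. This proves the linear independence. \hfill$\blacksquare$


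\end{document}
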